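\documentclass[11pt]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem*{mainresult}{Main result}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Mn}{\mathcal{M}_n(\mathbb{C})}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\op}[1]{\|#1\|_{\infty}}
\newcommand{\hn}[1]{\|#1\|_{\mathcal{H}}}

\title[A short proof of a theorem on quantum expanders]{A short proof of the Lancien--Youssef theorem on quantum expanders}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Lancien and Youssef showed that $d$ independent copies of an $n\times n$ random matrix with independent centered entries are typically the Kraus operators of an optimal quantum expander when $(\log n)^{12}\leq d\leq n^2$. They assume a moment growth condition and a doubly stochastic variance profile with polylogarithmically small entries and second singular value $O(1/\sqrt d)$. We give a short, self-contained proof under the same assumptions on the entries, valid for $(\log n)^6\leq d\leq n^2$. It also recovers their norm estimate with leading constant $2$, now whenever $d/(\log n)^6\to\infty$. In place of intrinsic freeness and universality theorems, the proof uses conditional expectations and the Cauchy--Schwarz inequality.
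\end{abstract}

\maketitle

\section{Introduction}

\subsection{Quantum channels} \hfill\vspace{0.1cm}

A completely positive (CP) map on the space $\Mn$ of complex $n\times n$ matrices has the form $\Phi(\rho)=\sum_{s=1}^dK_s\rho K_s^*$. The matrices $K_s$ are its Kraus operators, and the least possible $d$ is its Kraus rank. The map is trace-preserving (TP) exactly when $\sum_sK_s^*K_s=I$, and it is then called a quantum channel. In the basis of matrix units, $\Phi$ is represented by
\[ M_\Phi=\sum_{s=1}^dK_s\otimes\overline{K_s}. \]
We write $s_1(\Phi)\geq s_2(\Phi)\geq\cdots$ for the singular values of this matrix.

\subsection{Spectral expansion} \hfill\vspace{0.1cm}

Every channel has $s_1(\Phi)\geq1$, since its adjoint fixes $I$. A quantum expander is a channel for which both $d/n^2$ and $s_2(\Phi)$ are small, the Kraus rank playing the role of the degree of a graph \cite{BST,Hastings}. Following \cite{LY}, we call a family of expanders optimal if $s_2(\Phi)=O(1/\sqrt d)$, which is the order attained by Ramanujan graphs.

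\subsection{Earlier results and the contribution of this note} \hfill\vspace{0.1cm}

Optimal expansion was established for Haar unitary Kraus operators by Hastings \cite{Hastings}, and by another method by Pisier \cite{Pisier}. Blocks of a Haar isometry were treated in \cite{GJN}, and Gaussian matrices in \cite{LPG}. Lancien and Youssef \cite{LY} then showed that a large class of matrices with independent entries, including sparse and heavy-tailed ones, works as well once $d\geq(\log n)^{12}$. We reprove their theorem, in a wider range of $d$.

\begin{mainresult}[Informal]
Fix $\beta\geq0$, let $n$ be large and let $(\log n)^6\leq d\leq n^2$. Let $W\in\Mn$ have independent centered entries, whose variances form a doubly stochastic matrix $\eta$. Suppose that, uniformly in $i,j$ and $p\in\N$,
\[ \big(\E|W_{ij}|^{2p}\big)^{1/p}=O(p^\beta\eta_{ij}),\qquad \eta_{ij}=O\big((\log n)^{-\max(\beta,2)}\big),\qquad s_2(\eta)=O(1/\sqrt d). \]
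For independent copies $W_1,\ldots,W_d$ of $W$, the map $\Phi(\rho)=\frac1d\sum_sW_s\rho W_s^*$ is TP on average. With probability at least $1-2n^{-4}$, it satisfies
\[ s_1(\Phi)=1+O(1/\sqrt d)\quad\text{and}\quad s_2(\Phi)=O(1/\sqrt d), \]
and its Kraus operators can be normalized to give a channel $\tilde\Phi$ with $s_2(\tilde\Phi)=O(1/\sqrt d)$.
\end{mainresult}

The precise statements are Theorems \ref{th:expander} and \ref{th:TP}. They follow from Theorem \ref{th:norm}, which bounds the norm of $M_\Phi-\E M_\Phi$. These three theorems are numbered like their counterparts in \cite{LY}.

The difficulty is to avoid the factor $\sqrt{\log n}$ that the matrix Bernstein inequality would introduce; see \cite{Fukuda} for what that inequality gives for random channels. The proof in \cite{LY} does so by combining the intrinsic freeness theorem for Gaussian matrices \cite{BBvH} with the universality and truncation theorems of \cite{BrvH}. It also uses a sharp bound on the norm of $W$ from \cite{BavH}. Two of these ingredients have since been simplified. Tropp \cite{Tropp1,Tropp2} found more elementary ways to compare an independent sum with a Gaussian matrix. Bandeira, Kunisky, Nizi\'c-Nikolac, Pesenti and Wang \cite{Fock} gave a short proof of a Gaussian norm bound with leading constant $2$. A proof assembled from these works still has two stages, a Gaussian estimate and a transfer to the actual model.

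Our proof works with the actual model throughout and quotes no theorem on random matrices. We let a sum of independent matrices act by multiplication on random vectors of low degree, split this action into three terms, and bound each by Cauchy--Schwarz. This yields one inequality, Theorem \ref{th:sum}, which controls in turn $W$, the matrix $M_\Phi$, and the normalization.

The closest earlier work is \cite[Section 2]{Fock}, where a Gaussian matrix acts on polynomials of low degree and is split into creation and annihilation parts. Lemma \ref{lem:creation} below is a version of that argument for arbitrary bounded independent summands. The Gaussian form of its two bounds on cross terms is \cite[Proposition 1.3]{Fock}. The authors of \cite{Fock} also announce Bernstein-type inequalities obtained by operator methods, which may overlap with Theorem \ref{th:sum}. The three-term splitting is borrowed from the proof of Voiculescu's inequality for sums of free variables \cite{Voiculescu,JPX}, and the notion of degree comes from the Hoeffding--Efron--Stein decomposition \cite{Hoeffding,ES}. The model, its normalization and the passage from Theorem \ref{th:norm} to Theorem \ref{th:expander} are those of \cite{LY}.

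\subsection{Plan of the paper and notation} \hfill\vspace{0.1cm}

Section \ref{sec:norm} proves the norm estimate, Section \ref{sec:channels} deduces expansion, and Section \ref{sec:summary} discusses the limits of the method.

We write $\|x\|$ for the Euclidean norm of a vector, $\op{M}$ and $\|M\|_2$ for the operator and Hilbert--Schmidt norms of a matrix, and $E_{ij}$ for the matrix units. Throughout, $n\geq2$ and $L=\log n$. The letter $C$ denotes a constant that may change from line to line. It depends only on the parameters $\beta,\mathbf C,\mathbf C'$ of the assumptions below, and in Section \ref{sec:channels} also on $\mathbf C''$.

\section{Operator norm estimate for a sum of random tensor products} \label{sec:norm}

\subsection{The model} \hfill\vspace{0.1cm}

Let $W$ be a real or complex $n\times n$ random matrix. We make the same four assumptions as \cite{LY}.

\begin{assumption}\label{a:indep}
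The entries $W_{ij}$ are independent and centered, with $\E|W_{ij}|^2=\eta_{ij}$.
\end{assumption}

\begin{assumption}\label{a:sums}
All row sums and column sums of $\eta=(\eta_{ij})$ are at most $1$.
\end{assumption}

\begin{assumption}\label{a:moments}
For some $\mathbf C>0$ and $\beta\geq0$, we have $(\E|W_{ij}|^{2p})^{1/p}\leq\mathbf Cp^\beta\eta_{ij}$ for all $i,j$ and all $p\in\N$.
\end{assumption}

\begin{assumption}\label{a:max}
For some $\mathbf C'>0$, every $\eta_{ij}$ is at most $\varepsilon:=\mathbf C'L^{-\max(\beta,2)}$.
\end{assumption}

For example, one may replace the nonzero entries of the adjacency matrix of an $r$-regular graph, with $r\geq L^2$, by independent uniform signs divided by $\sqrt r$.

Given independent copies $W_1,\ldots,W_d$ of $W$, set
\begin{equation}\label{eq:Y}
Y=\frac1d\sum_{s=1}^dW_s\otimes\overline{W_s}\qquad\text{and}\qquad\gamma=\frac1{L^{3/2}}+\frac{L^{3/2}}{d^{1/4}}.
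\end{equation}
Note that $\gamma\leq3$ when $d\geq L^6$, and that $\gamma\to0$ when $n$ and $d/L^6$ tend to infinity.

\begin{theorem}\label{th:norm}
Suppose that $W$ satisfies Assumptions \ref{a:indep}--\ref{a:max} and that $(\log n)^6\leq d\leq n^2$. Then
\[ \E\op{Y-\E Y}\leq\frac2{\sqrt d}(1+C\gamma) \]
and
\[ \Prob\left(\op{Y-\E Y}\leq\frac2{\sqrt d}(1+C\gamma)\right)\geq1-\frac1{n^4}. \]
\end{theorem}

In \cite[Theorem 1]{LY} it is assumed that $L^{12+\delta}\leq d\leq n^2$ with $\delta\geq0$, the relative error is $CL^{-\min(\delta/12,1/4)}$, and the failure probability is $2d^{-1/4}$. In that range $\gamma\leq2L^{-3/2}$ and $n^{-4}\leq d^{-2}$, so Theorem \ref{th:norm} contains that result.

\subsection{Operator norm of a sum of independent random matrices} \hfill\vspace{0.1cm}

For a centered random matrix $Z$ with square-integrable entries, define
\[ \sigma(Z)^2=\max\big(\op{\E Z^*Z},\op{\E ZZ^*}\big),\qquad \upsilon(Z)^2=\sup_{\|M\|_2\leq1}\E\Big|\sum_{a,b}M_{ab}Z_{ab}\Big|^2. \]
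Neither quantity changes when $Z$ is replaced by $Z^*$.

\begin{theorem}\label{th:sum}
Let $Z_1,\ldots,Z_T$ be independent centered $m\times m$ random matrices with square-integrable entries. Let $p\in\N$ and $R>0$, and set
\[ X=\sum_{s=1}^TZ_s,\qquad\sigma=\sigma(X),\qquad\tau^2=\min\Big(\sigma^2,\sum_{s=1}^T\upsilon(Z_s)^2\Big). \]
\begin{enumerate}
\item[(i)] If $\op{Z_s}\leq R$ almost surely for every $s$, then
\[ \E\tr\big((X^*X)^p\big)\leq m\Big(2\sqrt{\sigma^2+p\tau^2}+pR\Big)^{2p}. \]
\item[(ii)] If $\sum_s\Prob(\op{Z_s}>R)\leq\theta$ for some $\theta>0$, then with probability at least $1-2\theta$,
\[ \op X\leq2\Big(\frac m\theta\Big)^{1/(2p)}\Big(\sqrt{\sigma^2+p\tau^2}+pR\Big)+\sigma\sqrt\theta. \]
\end{enumerate}
\end{theorem}

We first work under the hypothesis of (i). Let $\cH$ be the Hilbert space of square-integrable $\mathbb C^m$-valued functions of $Z_1,\ldots,Z_T$, with inner product $\langle g,f\rangle=\E(g^*f)$. Each $Z_s$ acts on $\cH$ by multiplication. Let $P_s$ denote expectation over $Z_s$ with the other summands held fixed, and let $Q_s=1-P_s$. These are commuting orthogonal projections, and $Z_s$ commutes with $P_t$ and $Q_t$ for $t\neq s$. Since $Z_s$ is centered, $P_sZ_sP_s=0$. Expanding $Q_sZ_sQ_s$ therefore gives
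\begin{equation}\label{eq:split}
Z_s=Z_sP_s+P_sZ_s+Q_sZ_sQ_s.
\end{equation}

Say that $f\in\cH$ has \emph{degree at most $p$} if it is a sum of elements of $\cH$, each depending on at most $p$ of the matrices $Z_s$. Such an $f$ satisfies
\begin{equation}\label{eq:degree}
\sum_s\hn{Q_sf}^2\leq p\hn f^2.
\end{equation}
Indeed, $f$ is the orthogonal sum of the functions $f_S=\prod_{s\in S}Q_s\prod_{s\notin S}P_s\,f$ over $S\subset\{1,\ldots,T\}$, and the left side of \eqref{eq:degree} equals $\sum_S|S|\hn{f_S}^2$. As $Q_s$ annihilates functions that do not depend on $Z_s$, we have $f_S=0$ for $|S|>p$.

The main step is to bound the contribution of the first term in \eqref{eq:split}.

\begin{lemma}\label{lem:creation}
In the setting of Theorem \ref{th:sum}(i), every $f\in\cH$ of degree at most $p$ satisfies
\[ \Big\|\sum_sZ_sP_sf\Big\|_{\cH}^2\leq(\sigma^2+p\tau^2)\hn f^2. \]
\end{lemma}

\begin{proof}
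We expand the square and begin with the diagonal terms. Let $A_s=(\E Z_s^*Z_s)^{1/2}$, so that $\sum_sA_s^2=\E X^*X$. For any $h\in\cH$, the vector $P_sh$ is independent of $Z_s$, so $\hn{Z_sP_sh}=\hn{A_sP_sh}=\hn{P_sA_sh}\leq\hn{A_sh}$. Hence
\begin{equation}\label{eq:diag}
\sum_s\hn{Z_sP_sh}^2\leq\sigma^2\hn h^2.
\end{equation}
It remains to show that the cross terms $I_{st}=\langle Z_sP_sf,Z_tP_tf\rangle$ satisfy $\sum_{s\neq t}|I_{st}|\leq p\tau^2\hn f^2$.

Fix $s\neq t$. The vector $Z_sP_sf$ lies in the range of $Q_s$, and $Z_tP_tf$ lies in the range of $Q_t$. Applying $Q_sQ_t$ to both vectors thus preserves their inner product, and we get
\begin{equation}\label{eq:cross}
I_{st}=\langle Z_sP_sQ_tf,\,Z_tP_tQ_sf\rangle.
\end{equation}
By Cauchy--Schwarz, then \eqref{eq:diag} with $h=Q_tf$, and then \eqref{eq:degree},
\[ \sum_{s\neq t}|I_{st}|\leq\sum_{s,t}\hn{Z_sP_sQ_tf}^2\leq\sigma^2\sum_t\hn{Q_tf}^2\leq p\sigma^2\hn f^2. \]
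This is the first of the two bounds required by the definition of $\tau$.

For the second, write $\upsilon_s=\upsilon(Z_s)$. This is the norm of the map $M\mapsto\sum_{a,b}M_{ab}(Z_s)_{ab}$ into $L^2$, hence also the norm of its adjoint. Using the adjoint with the other summands held fixed, we obtain for every square-integrable scalar function $\varphi$
\begin{equation}\label{eq:dual}
\sum_{a,b}\E\Big|P_s\Big(\overline{(Z_s)_{ab}}\,\varphi\Big)\Big|^2\leq\upsilon_s^2\,\E|\varphi|^2.
\end{equation}
Put $u=P_sQ_tf$ and $w=P_tQ_sf$. When all summands other than $Z_s$ and $Z_t$ are fixed, $u$ depends only on $Z_t$ and $w$ depends only on $Z_s$. Writing \eqref{eq:cross} in coordinates, we can therefore integrate over these two matrices separately:
\[ I_{st}=\sum_{a,b,c}\E\Big[\overline{(Z_s)_{ab}}\;\overline{u_b}\,(Z_t)_{ac}\,w_c\Big]
=\sum_{a,b,c}\E\Big[P_s\Big(\overline{(Z_s)_{ab}}\,w_c\Big)\,P_t\Big((Z_t)_{ac}\,\overline{u_b}\Big)\Big]. \]
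Apply Cauchy--Schwarz, and then \eqref{eq:dual} to $Z_s$ with $\varphi=w_c$ and to $Z_t$ with $\varphi=u_b$. This gives
\[ |I_{st}|\leq\upsilon_s\hn w\,\upsilon_t\hn u\leq\upsilon_s\hn{Q_sf}\,\upsilon_t\hn{Q_tf}. \]
Summing and using \eqref{eq:degree} once more, we conclude that
\[ \sum_{s\neq t}|I_{st}|\leq\Big(\sum_s\upsilon_s\hn{Q_sf}\Big)^2\leq p\Big(\sum_s\upsilon_s^2\Big)\hn f^2. \qedhere \]
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:sum}]
(i) Let $f$ and $g$ have degree at most $p$. By \eqref{eq:split},
\[ \langle g,Xf\rangle=\Big\langle g,\sum_sZ_sP_sf\Big\rangle+\Big\langle\sum_sZ_s^*P_sg,f\Big\rangle+\sum_s\langle Q_sg,Z_sQ_sf\rangle. \]
Lemma \ref{lem:creation}, applied to the $Z_s$ and to the $Z_s^*$, bounds the first two terms. The third has modulus at most $R\sum_s\hn{Q_sg}\hn{Q_sf}\leq pR\hn g\hn f$, by \eqref{eq:degree}. Thus
\begin{equation}\label{eq:form}
|\langle g,Xf\rangle|\leq\Lambda\hn g\hn f,\qquad\text{where }\Lambda=2\sqrt{\sigma^2+p\tau^2}+pR,
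\end{equation}
and the same holds for $X^*$.

Let $f_0$ be a standard basis vector of $\mathbb C^m$, and set $f_1=Xf_0$, $f_2=X^*f_1$, $f_3=Xf_2$, and so on. Then $f_k$ has degree at most $k$. For $1\leq k\leq p$, taking $g=f_k$ and $f=f_{k-1}$ in \eqref{eq:form} gives $\hn{f_k}\leq\Lambda\hn{f_{k-1}}$. Hence $\hn{f_p}^2\leq\Lambda^{2p}$. The sum of $\hn{f_p}^2$ over the $m$ choices of $f_0$ is $\E\tr((X^*X)^p)$, which proves (i).

(ii) Let $B_s$ be the event $\{\op{Z_s}>R\}$, and set
\[ \hat Z_s=Z_s\mathbf 1_{B_s^c}-\E(Z_s\mathbf 1_{B_s^c}),\qquad\hat X=\sum_s\hat Z_s. \]
The $\hat Z_s$ are independent, centered and of norm at most $2R$. Every linear functional $\ell$ satisfies $\E|\ell(\hat Z_s)|^2\leq\E|\ell(Z_s)|^2$. So $\upsilon(\hat Z_s)\leq\upsilon(Z_s)$, and letting $\ell(Z)$ run over the coordinates of $Zx$ and $x^*Z$ shows that $\sigma(\hat X)\leq\sigma$. By (i) and Markov's inequality, with probability at least $1-\theta$,
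\[ \op{\hat X}\leq2(m/\theta)^{1/(2p)}\Big(\sqrt{\sigma^2+p\tau^2}+pR\Big). \]
Also with probability at least $1-\theta$, no $B_s$ occurs, and then $X=\hat X-\sum_s\E(Z_s\mathbf 1_{B_s})$. Finally, for every unit vector $x$,
\[ \Big\|\sum_s\E(Z_s\mathbf 1_{B_s})x\Big\|\leq\Big(\sum_s\E\|Z_sx\|^2\Big)^{1/2}\Big(\sum_s\Prob(B_s)\Big)^{1/2}\leq\sigma\sqrt\theta. \qedhere \]
\end{proof}

\subsection{Proof of Theorem \ref{th:norm}} \hfill\vspace{0.1cm}

To apply Theorem \ref{th:sum} we need the variance parameters of one summand and a rough bound on its norm. The third estimate in the next lemma will be used in Section \ref{sec:channels}.

\begin{lemma}\label{lem:variance}
Under Assumptions \ref{a:indep}--\ref{a:max}, the matrices $Z=W\otimes\overline W-\E(W\otimes\overline W)$ and $V=W^*W-\E(W^*W)$ satisfy
\[ \upsilon(Z)^2\leq C\varepsilon^2,\qquad\sigma(Z)^2\leq1+C\varepsilon,\qquad\sigma(V)^2\leq C. \]
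\end{lemma}

\begin{proof}
Let $K=\max(1,4^\beta\mathbf C^2)$. For positions $\mu,\nu\in\{1,\ldots,n\}^2$, put $\xi_{\mu,\nu}=W_\mu\overline{W_\nu}-\E(W_\mu\overline{W_\nu})$. These are the entries of $Z$. Averaging $\xi_{\mu,\nu}$ over either $W_\mu$ or $W_\nu$ gives $0$, so $\xi_{\mu,\nu}$ and $\xi_{\mu',\nu'}$ are orthogonal unless $\{\mu,\nu\}=\{\mu',\nu'\}$. Moreover, $\E|\xi_{\mu,\nu}|^2=\eta_\mu\eta_\nu$ for $\mu\neq\nu$, and $\E|\xi_{\mu,\mu}|^2\leq K\eta_\mu^2$ by Assumption \ref{a:moments}. For any coefficients $a_{\mu,\nu}$, it follows that
\begin{equation}\label{eq:quadratic}
\E\Big|\sum_{\mu,\nu}a_{\mu,\nu}\xi_{\mu,\nu}\Big|^2
\leq\sum_{\mu,\nu}\eta_\mu\eta_\nu\big(|a_{\mu,\nu}|^2+K|a_{\mu,\nu}a_{\nu,\mu}|\big)
\leq(1+K)\sum_{\mu,\nu}\eta_\mu\eta_\nu|a_{\mu,\nu}|^2.
\end{equation}
In particular, $\upsilon(Z)^2\leq(1+K)\varepsilon^2$.

Next, apply \eqref{eq:quadratic} to each coordinate $(Zx)_{ik}=\sum_{j,l}x_{jl}\,\xi_{ij,kl}$. For $i\neq k$ we use the middle expression, in which all the products $a_{\mu,\nu}a_{\nu,\mu}$ vanish. For $i=k$ we use the last one. We get
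\[ \E\|Zx\|^2\leq\sum_{j,l}|x_{jl}|^2\Big(\sum_{i,k}\eta_{ij}\eta_{kl}+K\sum_i\eta_{ij}\eta_{il}\Big)\leq(1+K\varepsilon)\|x\|^2. \]
Replacing $W$ by $W^*$, which satisfies the same assumptions, gives the same bound for $Z^*$.

Finally, $V$ is self-adjoint and $(Vx)_l=\sum_{i,j}x_j\,\xi_{ij,il}$, so
\[ \E\|Vx\|^2\leq(1+K)\sum_{i,j,l}\eta_{ij}\eta_{il}|x_j|^2\leq(1+K)\|x\|^2. \qedhere \]
\end{proof}

\begin{lemma}\label{lem:W}
Under Assumptions \ref{a:indep}--\ref{a:max}, we have $\op W\leq CL$ with probability at least $1-n^{-7}$.
\end{lemma}

\begin{proof}
Let $q=\lceil10L\rceil$ and $R^2=3\mathbf Cq^\beta\varepsilon$. Then $R\leq C$ by the definition of $\varepsilon$. Assumption \ref{a:moments} and Markov's inequality give $\Prob(|W_{ij}|>R)\leq3^{-q}\leq n^{-10}$. Apply Theorem \ref{th:sum}(ii) to $W=\sum_{i,j}W_{ij}E_{ij}$, with $\theta=n^{-8}$ and $p=\lceil L\rceil$. Here $\tau\leq\sigma\leq1$ by Assumption \ref{a:sums}, so with probability at least $1-2n^{-8}$,
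\[ \op W\leq2e^{9/2}\big(\sqrt{1+p}+pR\big)+1\leq CL. \qedhere \]
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:norm}]
By independence of the entries,
\begin{equation}\label{eq:mean}
\E Y=\E(W\otimes\overline W)=\sum_{i,j}\eta_{ij}E_{ij}\otimes E_{ij}.
\end{equation}
Up to a reordering of the basis, this is $\eta\oplus0$. Its norm is at most $1$, because Assumption \ref{a:sums} and Cauchy--Schwarz give $\|\eta x\|^2\leq\sum_{i,j}\eta_{ij}|x_j|^2\leq\|x\|^2$.

Set $Z_s=W_s\otimes\overline{W_s}-\E Y$ and $X=\sum_sZ_s=d(Y-\E Y)$. We have $\op{Z_s}\leq\op{W_s}^2+1$ and $d\leq n^2$. By Lemma \ref{lem:W}, Theorem \ref{th:sum}(ii) therefore applies with $m=n^2$, $R=CL^2$ and $\theta=n^{-5}$. Since $\varepsilon\leq CL^{-2}$, Lemma \ref{lem:variance} gives
\[ \sigma^2\leq d(1+CL^{-2})\qquad\text{and}\qquad\tau^2\leq CdL^{-4}. \]
So, for any fixed $p\in\N$, with probability at least $1-2n^{-5}\geq1-n^{-4}$,
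\begin{equation}\label{eq:final}
\frac{\op X}{2\sqrt d}\leq e^{7L/(2p)}\left(1+\frac C{L^2}+Cp\Big(\frac1{L^4}+\frac{L^2}{\sqrt d}\Big)\right)+\frac C{n^{5/2}}.
\end{equation}
Choose $p=\lceil L/\gamma\rceil$. Then $L/p\leq\gamma\leq3$ and $p\leq CL/\gamma$, while $L^{-4}+L^2/\sqrt d\leq\gamma^2/L$ by the definition of $\gamma$. The right side of \eqref{eq:final} is thus at most $1+C\gamma$, which is the probability estimate.

By Cauchy--Schwarz, the event on which \eqref{eq:final} fails contributes at most
\[ n^{-2}\big(\E\|X\|_2^2\big)^{1/2}\leq\sigma/n\leq C\gamma\sqrt d \]
to $\E\op X$. This gives the estimate in expectation.
\end{proof}

\section{Consequences for random quantum channels} \label{sec:channels}

By Theorem \ref{th:norm} and \eqref{eq:mean}, the singular values of $Y$ are close to those of $\eta\oplus0$. To obtain an expander, we ask that $\eta$ itself have a gap.

\begin{assumption}\label{a:gap}
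Every column of $\eta$ sums to $1$, and $s_2(\eta)\leq\mathbf C''/\sqrt d$ for some $\mathbf C''>0$.
\end{assumption}

This is the fifth assumption of \cite{LY} without its irreducibility requirement, which we do not need. Together with Assumption \ref{a:sums}, it makes $\eta$ doubly stochastic.

\begin{theorem}\label{th:expander}
Let $(\log n)^6\leq d\leq n^2$, and let $W_1,\ldots,W_d$ be independent copies of a matrix $W$ satisfying Assumptions \ref{a:indep}--\ref{a:gap}. Set
\[ \Phi(\rho)=\frac1d\sum_{s=1}^dW_s\rho W_s^*\qquad\text{and}\qquad\Sigma=\frac1d\sum_{s=1}^dW_s^*W_s. \]
Then $\Phi$ is a CP map of Kraus rank at most $d$, and it is TP on average, meaning that $\E\Sigma=I$. With probability at least $1-n^{-4}$,
\[ |s_1(\Phi)-1|\leq\frac C{\sqrt d}\qquad\text{and}\qquad s_2(\Phi)\leq s_2(\eta)+\frac2{\sqrt d}(1+C\gamma). \]
In particular, $s_2(\Phi)\leq C/\sqrt d$ on this event.
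\end{theorem}

\begin{proof}
The matrix $\E\Sigma=\E(W^*W)$ is diagonal, and its diagonal entries are the column sums of $\eta$. So $\E\Sigma=I$. We have seen that $\op\eta\leq1$, and $\eta^t$ fixes the all-ones vector, so $s_1(\eta)=1$. Since $M_\Phi=Y$, equation \eqref{eq:mean} and Weyl's perturbation inequality give
\[ |s_k(\Phi)-s_k(\eta)|\leq\op{Y-\E Y}\qquad(k=1,2). \]
Theorem \ref{th:norm} completes the proof.
\end{proof}

When $\Sigma$ is invertible, we normalize the Kraus operators as in \cite{LY} and define
\[ \tilde\Phi(\rho)=\frac1d\sum_{s=1}^d\tilde W_s\rho\tilde W_s^*,\qquad\tilde W_s=W_s\Sigma^{-1/2}. \]
Then $\frac1d\sum_s\tilde W_s^*\tilde W_s=I$. So $\tilde\Phi$ is a quantum channel of Kraus rank at most $d$, and $s_1(\tilde\Phi)\geq1$.

\begin{theorem}\label{th:TP}
There is an $n_0$, depending only on $\beta,\mathbf C,\mathbf C'$, for which the following holds under the hypotheses of Theorem \ref{th:expander}. If $n\geq n_0$, then with probability at least $1-2n^{-4}$ the matrix $\Sigma$ is invertible and
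\begin{equation}\label{eq:TP}
s_2(\tilde\Phi)\leq(1+C\gamma)\Big(s_2(\eta)+\frac2{\sqrt d}\Big).
\end{equation}
If $n<n_0$, then \eqref{eq:TP} holds whenever $\Sigma$ is invertible. In both cases, \eqref{eq:TP} implies that $s_2(\tilde\Phi)\leq C/\sqrt d$.
\end{theorem}

\begin{proof}
Apply Theorem \ref{th:sum}(ii) to $d(\Sigma-I)=\sum_s(W_s^*W_s-I)$, with $p=\lceil L\rceil$. Lemma \ref{lem:W} again allows $R=CL^2$ and $\theta=n^{-5}$, and Lemma \ref{lem:variance} gives $\tau^2\leq\sigma^2\leq Cd$. With probability at least $1-n^{-4}$, we obtain
\[ \op{\Sigma-I}\leq C\Big(\sqrt{\frac Ld}+\frac{L^3}d\Big)\leq CL^{-5/2}. \]
Choose $n_0$ so that the right side is at most $1/2$ for $n\geq n_0$. For such $n$, on this event, $\Sigma$ is invertible and $\op{\Sigma^{-1}}\leq1+C\gamma$. Since $M_{\tilde\Phi}=M_\Phi\big(\Sigma^{-1/2}\otimes\overline{\Sigma^{-1/2}}\big)$, we have
\[ s_2(\tilde\Phi)\leq s_2(\Phi)\op{\Sigma^{-1}}. \]
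Intersecting with the event of Theorem \ref{th:expander} gives \eqref{eq:TP}.

If $n<n_0$ and $\Sigma$ is invertible, each $\tilde W_s/\sqrt d$ is a contraction, so $s_2(\tilde\Phi)\leq d\leq n_0^2$. As $\gamma/\sqrt d\geq(\log n_0)^{-3/2}/n_0$, enlarging $C$ gives \eqref{eq:TP} in this case too.
\end{proof}

The statement of \cite[Theorem 4]{LY} presupposes that $\Sigma$ is invertible, and the threshold $n_0$ serves only to guarantee this. Some threshold is necessary. For fixed $n$ and large $\mathbf C$, the assumptions allow all the $W_s$ to vanish with probability close to $1$.

\section{Summary and open questions} \label{sec:summary}

The proof rests on the identity \eqref{eq:split}. For $X=d(Y-\E Y)$, its first two terms each contribute about $\sqrt d$ on vectors of low degree, which accounts for the constant $2$. The logarithmic loss in the matrix Bernstein inequality corresponds to the cross terms of Lemma \ref{lem:creation}. These are negligible here because the centered entries of $W\otimes\overline W$ have small variance, and each is correlated with at most one other.

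Theorem \ref{th:sum} is only an upper bound on the norm. Unlike the results of \cite{BBvH,BrvH}, it does not compare the spectrum with that of a free model, but expansion does not require such a comparison.

The restriction $d\geq(\log n)^6$ comes from the third term of \eqref{eq:split}, which we bound by $pR$ using only the rough estimate $R\leq C(\log n)^2$. We have not treated smaller $d$. It is natural to ask whether exploiting the tensor structure in this term leads to an equally short proof for bounded Kraus rank.

\begin{thebibliography}{BKNPW26}

\bibitem[BBvH23]{BBvH} A.~S. Bandeira, M.~T. Boedihardjo and R.~van Handel. Matrix concentration inequalities and free probability. \emph{Invent. Math.} 234 (2023), 419--487.

\bibitem[BKNPW26]{Fock} A.~S. Bandeira, D.~Kunisky, P.~Nizi\'c-Nikolac, L.~Pesenti and R.~Wang. Matrix concentration and equivalent operators on Fock spaces. arXiv:2610.01982.

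\bibitem[BvH16]{BavH} A.~S. Bandeira and R.~van Handel. Sharp nonasymptotic bounds on the norm of random matrices with independent entries. \emph{Ann. Probab.} 44 (2016), 2479--2506.

\bibitem[BST10]{BST} A.~Ben-Aroya, O.~Schwartz and A.~Ta-Shma. Quantum expanders: motivation and constructions. \emph{Theory Comput.} 6 (2010), 47--79.

\bibitem[BvH24]{BrvH} T.~Brailovskaya and R.~van Handel. Universality and sharp matrix concentration inequalities. \emph{Geom. Funct. Anal.} 34 (2024), 1734--1838.

\bibitem[ES81]{ES} B.~Efron and C.~Stein. The jackknife estimate of variance. \emph{Ann. Statist.} 9 (1981), 586--596.

\bibitem[Fuk24]{Fukuda} M.~Fukuda. Concentration of quantum channels with random Kraus operators via matrix Bernstein inequality. arXiv:2409.06862.

\bibitem[GJN18]{GJN} C.~E. Gonz\'alez-Guill\'en, M.~Junge and I.~Nechita. On the spectral gap of random quantum channels. arXiv:1811.08847.

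\bibitem[Has07]{Hastings} M.~B. Hastings. Random unitaries give quantum expanders. \emph{Phys. Rev. A} 76 (2007), 032315.

\bibitem[Hoe48]{Hoeffding} W.~Hoeffding. A class of statistics with asymptotically normal distribution. \emph{Ann. Math. Statist.} 19 (1948), 293--325.

\bibitem[JPX07]{JPX} M.~Junge, J.~Parcet and Q.~Xu. Rosenthal type inequalities for free chaos. \emph{Ann. Probab.} 35 (2007), 1374--1437.

\bibitem[LP22]{LPG} C.~Lancien and D.~P\'erez-Garc\'ia. Correlation length in random MPS and PEPS. \emph{Ann. Henri Poincar\'e} 23 (2022), 141--222.

\bibitem[LY23]{LY} C.~Lancien and P.~Youssef. A note on quantum expanders. arXiv:2302.07772. Statements are quoted from the version dated June 13, 2025.

\bibitem[Pis14]{Pisier} G.~Pisier. Quantum expanders and geometry of operator spaces. \emph{J. Eur. Math. Soc.} 16 (2014), 1183--1219.

\bibitem[Tro26a]{Tropp1} J.~A. Tropp. Comparison theorems for the extreme eigenvalues of a random symmetric matrix. arXiv:2603.04365.

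\bibitem[Tro26b]{Tropp2} J.~A. Tropp. Universality laws for random matrices via exchangeable counterparts. arXiv:2603.05803.

\bibitem[Voi98]{Voiculescu} D.~Voiculescu. A strengthened asymptotic freeness result for random matrices with applications to free entropy. \emph{Int. Math. Res. Not.} (1998), no.~1, 41--63.

\end{thebibliography}

\end{document}
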